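\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{asm}[thm]{Assumption}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{exm}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prox}{\operatorname{prox}}
\allowdisplaybreaks

\title{Inertial extrapolation without a safeguard\\ for convex simple bilevel optimization:\\ the exact range of parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study the minimization of a smooth strongly convex function over the solution set of a convex composite problem in a Hilbert space. Shehu, Vuong and Zemkoho proved that their inertial method iBiG-SAM solves this problem under a safeguard that makes the inertial term negligible compared with the averaging weights $\alpha_n$. We determine when the safeguard can be dropped. Given $\theta<1$, the method converges strongly on all problems, for all sequences of inertial parameters in $[0,\theta]$, if and only if the inner stepsize satisfies $\lambda L_f<2(1+\theta)/(1+2\theta)$. If $\lambda L_f<4/3$ and the weights decrease slowly, the inertial parameters may be chosen arbitrarily in $[0,1-K\alpha_n]$ for a constant $K$. For regular weights we also obtain the inner rate $o(\alpha_n)$. Counterexamples show that the restrictions on the stepsize and the inertia are needed.

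\section{Introduction}
Let $\HH$ be a real Hilbert space. This paper is about the \emph{simple bilevel optimization problem}
\begin{equation}\label{outer}
\min\ h(x)\quad\text{s.t.}\quad x\in X^*,
\end{equation}
in which $h$ is smooth and strongly convex and $X^*$ is the solution set of the inner problem
\begin{equation}\label{inner}
\min_{x\in\HH}\ \varphi(x):=f(x)+g(x).
\end{equation}
Both $f$ and $g$ are convex, $\nabla f$ is $L_f$-Lipschitz, and $g$ may be nonsmooth and extended real-valued.

Many first-order methods for \eqref{outer}--\eqref{inner} combine a step for $\varphi$ with a step for $h$ whose weight tends to zero. Solodov \cite{Sol} does this through Tikhonov regularization. The method BiG-SAM of Sabach and Shtern \cite{SS} averages the two steps and has the inner rate $O(1/n)$. Shehu, Vuong and Zemkoho \cite{SVZ} added inertia to BiG-SAM and obtained the scheme \emph{iBiG-SAM}:
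\begin{equation}\label{scheme}
\left\{\begin{array}{l}
y_n=x_n+\theta_n(x_n-x_{n-1}),\\
s_n=\prox_{\lambda g}(y_n-\lambda\nabla f(y_n)),\\
z_n=y_n-\gamma\nabla h(y_n),\\
x_{n+1}=\alpha_nz_n+(1-\alpha_n)s_n.
\end{array}\right.
\end{equation}
Their main theorem states that $\{x_n\}$ converges to the solution of \eqref{outer} if $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\lambda L_f<2$, $\gamma\le 2/(L_h+\sigma)$ and
\begin{equation}\label{safeguard}
0\le\theta_n\le\min\Big\{\frac{n-1}{n+\alpha-1},\ \frac{\epsilon_n}{\|x_n-x_{n-1}\|}\Big\},\qquad \epsilon_n=o(\alpha_n),\quad\alpha\ge3.
\end{equation}
Here $L_h$ and $\sigma$ are the smoothness and strong convexity constants of $h$. We call the second entry of the minimum the \emph{safeguard}. It forces $\|y_n-x_n\|=o(\alpha_n)$, so the theorem covers only small perturbations of the method without inertia.

Our aim is to find how much inertia \eqref{scheme} really tolerates. The answer is given by the function
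\[
\Lambda(\theta):=\frac{2(1+\theta)}{1+2\theta},\qquad 0\le\theta\le1,
\]
which decreases from $2$ to $4/3$. We prove the following.
\begin{itemize}
\item Let $\theta<1$ and $\lambda L_f<\Lambda(\theta)$. Then \eqref{scheme} converges strongly for all weights as above, all $\gamma>0$ and \emph{all} choices
\[
0\le\theta_n\le\theta+\frac{\epsilon_n}{\|x_n-x_{n-1}\|}
\]
(Theorem \ref{T1}). The case $\theta=0$ contains the main theorem of \cite{SVZ}, and the case $\epsilon_n=0$ has no safeguard. The statement is false whenever $\lambda L_f\ge\Lambda(\theta)$.
\item Let $\lambda L_f<4/3$ and let $\alpha_n$ decrease slowly. Then all choices $0\le\theta_n\le1-K\alpha_n$ give strong convergence, for a suitable constant $K$ (Theorem \ref{T2}). Neither the slow decrease nor the term $K\alpha_n$ can be removed.
\item We have $\varphi(s_n)-\min\varphi=o(\alpha_n)$ in the second setting, and also in the first if $1/\alpha_n$ has bounded increments. The rate of \eqref{scheme} was left open in \cite{SVZ}.
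\end{itemize}
No monotonicity or regularity of $\{\theta_n\}$ is required, and $\theta_n$ may depend on the iterates in any way. In particular, every restart rule is covered.

Subsection \ref{context} compares these results with earlier work, and Subsection \ref{tools} collects the tools. Section \ref{analysis} contains the algorithm and the convergence proofs. The counterexamples are in Section \ref{examples}, and Section \ref{final} lists some open points.

\section{General context and mathematical tools}
\subsection{Inertia and stepsize in forward--backward methods}\label{context}
For $\alpha_n\equiv0$, the scheme \eqref{scheme} is the inertial forward--backward method for \eqref{inner}. Two kinds of a priori conditions are standard for its weak convergence when $\theta_n\le\theta<1$. Extending the work of Alvarez and Attouch \cite{AA}, Lorenz and Pock \cite{LP} allow long steps, but require nondecreasing $\theta_n$ and $1-3\theta>\lambda L_f(1-\theta)^2/2$. This forces $\theta<1/3$. Johnstone and Moulin \cite[Corollary 1]{JM} allow arbitrary $\theta_n\in[0,\theta]$, but require $\lambda L_f\le1$. The region $\lambda L_f<\Lambda(\theta)$ strictly contains both. Steps up to $1.3/L_f$, combined with restarts and a safeguard on the stepsize, were used in computations by Liang, Luo and Sch\"onlieb \cite{LLS}.

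The same two restrictions appear in bilevel problems. Balhag, Mazgouri and Th\'era \cite{BMT} prove strong convergence of an inertial proximal method with inertia below $1/3$. The closest recent results are those of Shehu \cite{Sh} and of Li, He and Xiao \cite{LHX}. They prove strong convergence of Tikhonov-regularized inertial forward--backward methods without a safeguard. There, $h$ is a squared distance to a point, $\lambda L_f\le1$, the weights decay like $n^{-p}$, and $\theta_n$ follows a prescribed schedule. With Nesterov's schedule and $p=2$ they reach the inner rate $o(n^{-2})$. We do not improve that accelerated rate. Our results concern the range of admissible parameters, for general $h$ and arbitrary inertial sequences.

The number $\Lambda(\theta)$ is the familiar stability limit for a \emph{quadratic} $f$, with $g=0$ and \emph{constant} inertia $\theta$. Limits of this kind need not extend to convex functions, as the heavy ball method shows \cite{LRP}. We prove that this one remains valid for nonquadratic $f$, nonsmooth $g$ and arbitrarily varying inertia. Our energy function is inspired by the multipliers of Zames and Falb \cite{ZF}, which were applied to optimization methods in \cite{LRP}. It compares $f$ with an average of past points and uses the next iterate in the term for $g$. The averaging weight is adapted to the current inertial parameter.

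\subsection{Basic mathematical tools}\label{tools}
We use standard facts of convex analysis, such as the descent lemma, as they appear in \cite{BC}.

\begin{lem}[\cite{Xu}]\label{xu}
Let $a_n\ge0$ and $t_n\in(0,1)$ with $\sum t_n=\infty$. If $a_{n+1}\le(1-t_n)a_n+o(t_n)$, then $a_n\to0$.
\end{lem}

The next lemma records known properties of the deconvolution by a quadratic; see \cite{HU} for this operation.

\begin{lem}\label{deconv}
Let $F:\HH\to\RR$ be convex with $\ell$-Lipschitz gradient, $\ell>0$, and put
\[
\widehat F(w):=\sup_{u\in\HH}\Big\{F(w+u)-\frac\ell2\|u\|^2\Big\}.
\]
Then $\widehat F$ is convex and $F(x)\le\widehat F(w)+\frac\ell2\|w-x\|^2$ for all $x,w$. If $w=y-\nabla F(y)/\ell$, then
\[
\widehat F(w)=F(y)-\frac1{2\ell}\|\nabla F(y)\|^2\quad\text{and}\quad\nabla F(y)\in\partial\widehat F(w).
\]
\end{lem}
\begin{proof}
The first two claims follow from the definition. For $w=y-\nabla F(y)/\ell$, the descent lemma at $y$ shows that the supremum is attained at $u=\nabla F(y)/\ell$. The same $u$ gives $\widehat F(w')\ge F(y+w'-w)-\frac\ell2\|u\|^2\ge\widehat F(w)+\ip{\nabla F(y)}{w'-w}$ for every $w'$.
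\end{proof}

The threshold $\Lambda(\theta)$ enters through the following inequality between quadratic forms. Given $\theta\in(0,1]$, let $m>0$ solve $2m(1+m)=\theta$. Then $m\le(\sqrt3-1)/2<3/8$. For $\ell>0$, $t\in[0,1]$ and $a,b,c\in\HH$, put
\begin{equation}\label{forms}
\begin{aligned}
p&:=(1+m)b-mc, & D_t&:=\ip{b-t\theta a}{p}-\frac{\ell\,\|\omega_t\|^2}{2(1+2tm)},\\
\omega_t&:=t\theta a-b+mc-tmp,\qquad & N_t&:=(1-t\theta)\|b\|^2+\|a-b\|^2+\|b-c\|^2.
\end{aligned}
\end{equation}
For $a=b=c$ we have $\omega_t=(m(1-t)-(1-t\theta))b$. Since $1-t\le1-t\theta$, it follows that
\begin{equation}\label{omega}
\|\omega_t\|^2\le CN_t
\end{equation}
for all $a,b,c$, with an absolute constant $C$.

\begin{lem}\label{quad}
Let $\theta\in(0,1]$ and $0<\ell<\Lambda(\theta)$. There are $\nu_0>0$ and a continuous quadratic form $S$ on $\HH\times\HH$, with $S(\cdot,0)\ge0$, such that
\begin{equation}\label{quadineq}
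D_t\ge S(b,c)-S(a,b)+\nu_0N_t\qquad\text{for all }t\in[0,1]\text{ and }a,b,c\in\HH.
\end{equation}
\end{lem}
\begin{proof}
The map $(\omega,k)\mapsto\|\omega\|^2/k$ is convex for $k>0$, and $\omega_t$ is affine in $t$. Hence $D_t$ is concave in $t$. Since $N_t$ is affine in $t$, it suffices to treat $t=1$ and $t=0$ with the same $S$. All the forms below are given by real $3\times3$ matrices, so we may assume $a,b,c\in\RR$.

Put $\kappa:=1+2m=\sqrt{1+2\theta}$, $\beta:=1+\theta/2=1+m+m^2$ and $k:=\kappa^3/(1+\theta)$, so that $\Lambda(\theta)=2\kappa/k$. Define
\[
q:=\frac{(1-\theta)(k-1+\theta)}4,\qquad \mu:=\frac{\theta(\theta-km)}2,\qquad \chi:=\theta\beta-km,
\]
and define $S$ by
\[
kS(a,b):=(\theta^2+q+\mu)\|a\|^2+\chi\ip ab-(\theta^2/4+\mu)\|b\|^2.
\]
From $k=\kappa\big(1+\frac{\theta}{1+\theta}\big)$ we get $\kappa\beta\le k\le3\kappa/2$. Together with $2m\le\theta\le3m$ and $\theta-\kappa m=m$, this gives
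\begin{equation}\label{coef}
q\ge(1-\theta)m,\qquad \mu\ge m^2(1+m)(\tfrac12-m)>0,\qquad 0<\chi\le\beta m\le\tfrac32m.
\end{equation}

\noindent\textbf{Case 1: $t=1$.} Here $\omega_1=\theta a-\beta b+\theta c/2$. We claim that
\begin{equation}\label{ident}
k(b-\theta a)p-\omega_1^2=kS(b,c)-kS(a,b)+q(a+b)^2+\mu(a-c)^2.
\end{equation}
On both sides the coefficients of $a^2$, $c^2$, $ac$, $bc$ are $-\theta^2$, $-\theta^2/4$, $-2\mu$, $\chi$. At $(1,1,1)$ both sides equal $4q$. At $(1,-1,1)$ the right side is $0$, and the left side is $k(1+\theta)\kappa-\kappa^4=0$. So the coefficients of $b^2$ and $ab$ agree as well, which proves \eqref{ident}. Consequently,
\[
D_1-S(b,c)+S(a,b)=\frac qk(a+b)^2+\frac\mu k(a-c)^2+\frac{\Lambda(\theta)-\ell}{2\kappa}\,\omega_1^2.
\]
If $\theta<1$, this form is positive definite, because $q>0$ and $\omega_1=\kappa^2\neq0$ at $(1,-1,1)$. If $\theta=1$, its kernel is $\{a=b=c\}$, which is also the kernel of $N_1$. In both cases it dominates a positive multiple of $N_1$.

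\medskip
\noindent\textbf{Case 2: $t=0$.} We have $kD_0\ge kbp-\kappa(b-mc)^2$. Using the equality of the coefficients of $b^2$ in \eqref{ident}, we find that $k(D_0-S(b,c)+S(a,b))$ is at least
\[
(\theta^2+q+\mu)a^2+\chi ab+\big(q+m^2(3+2m+m^2)\big)b^2-2m^3(2+m)bc+(m^4+\mu)c^2.
\]
We show that this form is positive definite. By \eqref{coef} and $m<3/8$, we have $m^4+\mu\ge m^2(1-m)/2\ge5m^2/16$. Minimizing over $c$ therefore lowers the coefficient of $b^2$ by at most $\frac{16}5m^4(2+m)^2\le7m^3$. The remaining coefficient of $b^2$ is at least
\[
q+m^2(3-5m)\ge q+m^2\ge m(1-2\theta/3).
\]
The coefficient of $a^2$ is at least $2m\theta+(1-\theta)m=m(1+\theta)$. Finally,
\[
4m^2(1+\theta)(1-2\theta/3)\ge\tfrac83m^2>\tfrac94m^2\ge\chi^2. \qedhere
\]
\end{proof}

\section{The algorithm and convergence analysis}\label{analysis}
The assumptions on the problem are those of \cite{SVZ}, stated in $\HH$.

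\begin{asm}\label{A1}
\begin{itemize}
\item[(a)] $f:\HH\to\RR$ is convex and has an $L_f$-Lipschitz gradient, $L_f>0$.
\item[(b)] $g:\HH\to(-\infty,\infty]$ is convex, proper and lower semicontinuous.
\item[(c)] $h:\HH\to\RR$ is $\sigma$-strongly convex, $\sigma>0$, and has an $L_h$-Lipschitz gradient.
\item[(d)] $X^*\ne\emptyset$.
\end{itemize}
\end{asm}

\begin{asm}\label{A2}
\begin{itemize}
\item[(a)] $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.
\item[(b)] $\epsilon_n\ge0$ and $\epsilon_n=o(\alpha_n)$.
\item[(c)] $0<\lambda<2/L_f$ and $\gamma>0$.
\end{itemize}
\end{asm}

\begin{alg}[iBiG-SAM with free inertia]\label{algo}\leavevmode

\noindent\textbf{Step 0.} Take parameters as in Assumption \ref{A2}, bounds $\bar\theta_n\in[0,1]$ and points $x_0,x_1\in\HH$. Set $n:=1$.

\noindent\textbf{Step 1.} Pick any $\theta_n\ge0$ with $(\theta_n-\bar\theta_n)\|x_n-x_{n-1}\|\le\epsilon_n$.

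\noindent\textbf{Step 2.} Compute $y_n,s_n,z_n,x_{n+1}$ from \eqref{scheme}, increase $n$ by one and return to Step 1.
\end{alg}

\begin{rem}
Every choice \eqref{safeguard} satisfies Step 1 with $\bar\theta_n=0$. Every choice $\theta_n\in[0,\bar\theta_n]$ satisfies it with $\epsilon_n=0$.
\end{rem}

Write $\varphi^*:=\min\varphi$. Problem \eqref{outer} has a unique solution $z$, and
\begin{equation}\label{VI}
\ip{\nabla h(z)}{x-z}\ge0\qquad\text{for all }x\in X^*.
\end{equation}
In the lemmas and proofs of this section we translate the problem so that $z=0$. We put $\ell:=\lambda L_f$ and
\begin{align*}
F(x)&:=\lambda\big(f(x)-f(0)-\ip{\nabla f(0)}x\big), & \Phi&:=F+G=\lambda(\varphi-\varphi^*),\\
G(x)&:=\lambda\big(g(x)-g(0)+\ip{\nabla f(0)}x\big), & \psi&:=\gamma(h-h(0)).
\end{align*}
Then $F\ge0$, and $G\ge0$ because $-\nabla f(0)\in\partial g(0)$. Moreover, $s_n=\prox_G(y_n-\nabla F(y_n))$. Let
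\[
r_n:=y_n-s_n,\qquad d_n:=s_n-s_{n-1},\qquad u_n:=r_n-\nabla F(y_n)\in\partial G(s_n).
\]
The descent lemma and convexity give $F(s_n)\le\ip{\nabla F(y_n)}{s_n}+\frac\ell2\|r_n\|^2$ and $G(s_n)\le\ip{u_n}{s_n}$. Since $\ell<2$,
\begin{equation}\label{basic}
\Phi(s_n)\le\ip{r_n}{s_n}+\|r_n\|^2.
\end{equation}
With $\vartheta_n:=\min\{\theta_n,\bar\theta_n\}$, Step 1 gives $y_n=x_n+\vartheta_n(x_n-x_{n-1})+e_n'$, where $\|e_n'\|\le\epsilon_n$. Set
\[
\xi_n:=x_{n+1}-s_n=\alpha_n(r_n-\nabla\psi(y_n)).
\]
Then, for $n\ge3$,
\begin{equation}\label{rec}
r_n=\vartheta_nd_{n-1}-d_n+e_n,\qquad e_n:=(1+\vartheta_n)\xi_{n-1}-\vartheta_n\xi_{n-2}+e_n'.
\end{equation}

The first lemma is a form of the usual Tikhonov selection argument.

\begin{lem}\label{select}
There is a function $\rho:(0,\infty)\to[0,\infty)$ with $\rho(t)\to0$ as $t\downarrow0$ such that
\[
\Phi(x)+t\psi(x)\ge\frac{\gamma\sigma}4\,t\|x\|^2-t\rho(t)\qquad\text{for all }x\in\HH,\ t>0.
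\]
\end{lem}
\begin{proof}
By strong convexity, the inequality holds with the finite nonnegative number
\[
\rho(t):=\sup_x\Big\{-\ip{\nabla\psi(0)}x-\frac{\gamma\sigma}4\|x\|^2-\frac{\Phi(x)}t\Big\}.
\]
Suppose that $\rho(t)\not\to0$. Then there are $\varepsilon>0$, $t_k\downarrow0$ and points $x^k$ at which the expression in braces, with $t=t_k$, is at least $\varepsilon$. These points are bounded and $\Phi(x^k)\to0$. A weak cluster point $\bar x$ lies in $X^*$ and satisfies $\ip{\nabla\psi(0)}{\bar x}\le-\varepsilon$. This contradicts \eqref{VI}.
\end{proof}

We now construct the energy on which both theorems rest.

\begin{lem}\label{energy}
Let $\theta\in(0,1]$, $\ell<\Lambda(\theta)$ and $\bar\theta_n\le\theta$ for all $n$. There are real numbers $V_n,\Delta_n$ and vectors $j_n$ such that, for all $n\ge3$,
\begin{align}
&V_n+2\nu_1\Delta_n\le V_{n-1}+\ip{e_n}{d_n+j_n-j_{n-1}},\label{E1}\\
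&(1-\vartheta_n)\|d_n\|^2+\|d_n-d_{n-1}\|^2\le\Delta_n,\label{E2}\\
&\|j_n-j_{n-1}\|^2\le C\Delta_n,\qquad \|r_n\|^2\le C(\Delta_n+\|e_n\|^2),\label{E3}\\
&V_{n-1}\ge\nu_2\big(\Phi(s_n)+\|d_{n-1}\|^2+\|d_n\|^2+\|j_{n-1}\|^2\big)-C\|e_n\|^2,\label{E4}\\
&V_n\le\Phi(s_n)+C\big(\|d_n\|^2+\Delta_n+\|e_n\|^2\big),\label{E5}\\
&\|j_n\|^2\le C\big(\Phi(s_n)+\|d_n\|^2+\Delta_n+\|e_n\|^2\big).\label{E6}
\end{align}
The positive constants $\nu_1,\nu_2,C$ depend only on $\theta$ and $\ell$.
\end{lem}
\begin{proof}
\emph{Construction.} Take $m$ and $S$ from Lemma \ref{quad} and $\widehat F$ from Lemma \ref{deconv}. Put $m_n:=m\vartheta_n/\theta$ and
\[
w_n:=y_n-\frac1\ell\nabla F(y_n),\qquad \bar w_2:=w_2,\qquad \bar w_n:=\frac{w_n+m_n\bar w_{n-1}}{1+m_n}\quad(n\ge3).
\]
By convexity, $\widehat F(\bar w_n)$ is finite. For $n\ge2$ and any $c\in\HH$, define
\begin{align*}
v_n(c)&:=\bar w_n-s_n+mc,\\
V_n(c)&:=\widehat F(\bar w_n)+\frac\ell2\|v_n(c)\|^2+G(s_n)-m\ip{u_n}c+S(d_n,c).
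\end{align*}
We set $v_n:=v_n(d_{n+1})$, $V_n:=V_n(d_{n+1})$ and $j_n:=\ell v_n-md_{n+1}$.

\medskip
\noindent\emph{One step with arbitrary $c$.} Fix $n\ge3$ and $c\in\HH$. Let $p,\omega,D,N$ be the quantities \eqref{forms} for $t=\vartheta_n/\theta$, $a=d_{n-1}$ and $b=d_n$. Put $\zeta:=v_n(c)-v_{n-1}$ and $\kappa_n:=1+2m_n\in[1,2]$. Then $\bar w_n-\bar w_{n-1}=\zeta+p$ and $w_n-\bar w_n=m_n(\zeta+p)$. By \eqref{rec},
\begin{equation}\label{vgrad}
v_n(c)+\frac1\ell\nabla F(y_n)=r_n+mc-m_n(\zeta+p)=\omega+e_n-m_n\zeta.
\end{equation}

By Lemma \ref{deconv}, the function $B(w):=\widehat F(w)-\widehat F(w_n)-\ip{\nabla F(y_n)}{w-w_n}$ is convex and nonnegative, and it vanishes at $w_n$. As $m_n\le1$, we get $B_n:=B(\bar w_n)\le\frac12B(\bar w_{n-1})$. Hence
\[
\widehat F(\bar w_n)-\widehat F(\bar w_{n-1})\le\ip{\nabla F(y_n)}{\zeta+p}-B_n.
\]
The subgradient inequality and the monotonicity of $\partial G$ give
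\[
G(s_n)-m\ip{u_n}c-G(s_{n-1})+m\ip{u_{n-1}}{d_n}\le\ip{u_n}p.
\]
Also, $\frac\ell2(\|v_n(c)\|^2-\|v_{n-1}\|^2)=\ell\ip{v_n(c)}\zeta-\frac\ell2\|\zeta\|^2$. We add these three relations and use \eqref{vgrad} and \eqref{rec}:
\begin{align*}
&V_n(c)-V_{n-1}-S(d_n,c)+S(d_{n-1},d_n)\\
&\qquad\le-B_n+\ip{r_n}p+\ell\ip{\omega+e_n}\zeta-\frac{\ell\kappa_n}2\|\zeta\|^2\\
&\qquad=-B_n-D-\frac{\ell\kappa_n}2\Big\|\zeta-\frac\omega{\kappa_n}\Big\|^2+\ip{e_n}{p+\ell\zeta}.
\end{align*}
By \eqref{omega}, $\|\zeta\|^2\le2\|\zeta-\omega/\kappa_n\|^2+CN$. Lemma \ref{quad} therefore gives $\nu_1>0$ such that
\begin{equation}\label{onestep}
V_n(c)+2\nu_1\Delta_n(c)\le V_{n-1}+\ip{e_n}{p+\ell\zeta},\qquad \Delta_n(c):=B_n+\|\zeta\|^2+N.
\end{equation}
From \eqref{rec}, \eqref{omega} and \eqref{vgrad} we also have
\begin{equation}\label{aux1}
\|r_n\|^2+\Big\|v_n(c)+\frac1\ell\nabla F(y_n)\Big\|^2\le C(\Delta_n(c)+\|e_n\|^2).
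\end{equation}
Since $F,G\ge0$, the descent lemma gives $\|\nabla F(s_n)\|^2\le2\ell F(s_n)\le2\ell\Phi(s_n)$. As $\|\nabla F(y_n)-\nabla F(s_n)\|\le\ell\|r_n\|$, it follows that
\begin{equation}\label{aux2}
\|v_n(c)\|^2+\|v_{n-1}\|^2\le C(\Phi(s_n)+\Delta_n(c)+\|e_n\|^2).
\end{equation}

\noindent\emph{The choice $c=d_{n+1}$.} Put $\Delta_n:=\Delta_n(d_{n+1})$. Now $j_n-j_{n-1}=\ell\zeta-m(d_{n+1}-d_n)$, so that $p+\ell\zeta=d_n+j_n-j_{n-1}$. Thus \eqref{E1}, \eqref{E2}, \eqref{E3} and \eqref{E6} follow from \eqref{onestep}--\eqref{aux2}. The formula for $\widehat F(w_n)$ in Lemma \ref{deconv} yields
\[
\widehat F(\bar w_n)+\frac\ell2\|v_n\|^2=B_n+F(y_n)+\ip{\nabla F(y_n)}{s_n-y_n-md_{n+1}}+\frac\ell2\Big\|v_n+\frac1\ell\nabla F(y_n)\Big\|^2.
\]
By the convexity of $F$,
\[
V_n\le\Phi(s_n)+B_n-m\ip{r_n}{d_{n+1}}+\frac\ell2\Big\|v_n+\frac1\ell\nabla F(y_n)\Big\|^2+S(d_n,d_{n+1}).
\]
Together with \eqref{aux1} and $\|d_{n+1}\|^2\le2\|d_n\|^2+2\Delta_n$, this proves \eqref{E5}.

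\medskip
\noindent\emph{The choice $c=0$.} Lemma \ref{deconv} and $S(d_n,0)\ge0$ give $V_n(0)\ge\Phi(s_n)$. For this choice, $\|d_{n-1}\|^2+\|d_n\|^2+\|p+\ell\zeta\|^2\le C\Delta_n(0)$. So \eqref{onestep} and Young's inequality give
\[
V_{n-1}\ge\Phi(s_n)+\nu_1\Delta_n(0)-C\|e_n\|^2.
\]
Bounding $j_{n-1}=\ell v_{n-1}-md_n$ by means of \eqref{aux2}, we obtain \eqref{E4}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{T1}
Suppose that Assumptions \ref{A1} and \ref{A2} hold, that $\bar\theta_n\le\theta<1$ for all $n$, and that
\begin{equation}\label{region}
\lambda L_f<\frac{2(1+\theta)}{1+2\theta}.
\end{equation}
\begin{itemize}
\item[(a)] Every sequence $\{x_n\}$ produced by Algorithm \ref{algo} converges strongly to the solution $z$ of \eqref{outer}--\eqref{inner}.
\item[(b)] If also $\sup_n|\alpha_{n+1}^{-1}-\alpha_n^{-1}|<\infty$, then $\varphi(s_n)-\varphi^*=o(\alpha_n)$.
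\end{itemize}
\end{thm}
\begin{proof}
Increasing $\theta$ slightly if necessary, we may assume $\theta>0$, so that Lemma \ref{energy} applies. In this proof $n\ge3$, and $C$ denotes constants independent of $n$. Since $\vartheta_n\le\theta<1$, inequality \eqref{E2} gives $\|d_{n-1}\|^2+\|d_n\|^2\le C\Delta_n$. By \eqref{E1}, \eqref{E3} and Young's inequality,
\begin{equation}\label{Vdec}
V_n+\nu_1\Delta_n\le V_{n-1}+C\|e_n\|^2.
\end{equation}

(a) We do not yet know that $\{x_n\}$ is bounded, so we measure errors with
\[
M_n:=1+\max_{k\le n}\|x_k\|,\qquad \beta_n:=\epsilon_n+\alpha_n\rho(2\alpha_n)+\alpha_n^2+\alpha_{n-1}^2+\alpha_{n-2}^2.
\]
For $\ell<2$ the forward--backward map is nonexpansive, and it fixes $0$. Hence $\|s_n\|\le\|y_n\|\le CM_n$ and $\|\xi_n\|\le C\alpha_nM_n$. Therefore
\begin{equation}\label{err}
\|e_n\|^2+\|\xi_n\|^2+\|x_n-x_{n-1}-d_{n-1}\|^2+\|x_{n+1}-x_n-d_n\|^2\le C\beta_nM_n^2.
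\end{equation}
Put $\Gamma_n:=\frac12\|x_n\|^2$. Expanding the squares and using \eqref{basic} and $\ip{\nabla\psi(s_n)}{s_n}\ge\psi(s_n)$, we get
\begin{align*}
\tfrac12\|y_n\|^2&\le\Gamma_n+\vartheta_n(\Gamma_n-\Gamma_{n-1})+\|x_n-x_{n-1}\|^2+C\epsilon_nM_n,\\
\tfrac12\|s_n\|^2&\le\tfrac12\|y_n\|^2-\Phi(s_n)+\tfrac12\|r_n\|^2,\\
\Gamma_{n+1}&\le\tfrac12\|s_n\|^2-\alpha_n\psi(s_n)+C\alpha_n\|r_n\|\|s_n\|+\tfrac12\|\xi_n\|^2.
\end{align*}
We add these inequalities and apply \eqref{E3}, \eqref{err} and Lemma \ref{select} with $t=2\alpha_n$:
\begin{equation}\label{anchor}
\Gamma_{n+1}-\Gamma_n-\vartheta_n(\Gamma_n-\Gamma_{n-1})\le-\frac12\Phi(s_n)-\frac{\gamma\sigma}4\alpha_n\|s_n\|^2+C(\Delta_n+\beta_nM_n^2).
\end{equation}

Following Attouch and Cabot \cite{AC}, let $\tau_n:=1+\vartheta_n+\vartheta_n\vartheta_{n+1}+\cdots$. Then $1\le\tau_n\le1/(1-\theta)$ and $\tau_n=1+\vartheta_n\tau_{n+1}$. Put
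\[
A_n:=\Gamma_n+(\tau_n-1)(\Gamma_n-\Gamma_{n-1}).
\]
The difference $A_{n+1}-A_n$ equals $\tau_{n+1}$ times the left side of \eqref{anchor}. By Young's inequality, $|A_n-\Gamma_n|\le\frac12\Gamma_n+C\|x_n-x_{n-1}\|^2$. Let $W_n:=A_n+RV_{n-1}$. If the constant $R$ is large enough, then \eqref{Vdec}--\eqref{anchor}, \eqref{E4} and \eqref{E5} give
\begin{align}
W_{n+1}-W_n&\le-\frac12\Phi(s_n)-\frac{\gamma\sigma}4\alpha_n\|s_n\|^2-\Delta_n+C\beta_nM_n^2,\label{W1}\\
W_n&\ge\frac12\Gamma_n-C\beta_nM_n^2,\label{W2}\\
W_{n+1}&\le C\big(\|s_n\|^2+\Phi(s_n)+\Delta_n+\beta_nM_n^2\big).\label{W3}
\end{align}
Multiply \eqref{W3} by $\nu\alpha_n$, with $\nu>0$ small, and add it to \eqref{W1}. For a constant $C_1$ we obtain
\[
(1+\nu\alpha_n)W_{n+1}\le W_n+C_1\beta_nM_n^2.
\]
Define $a_3:=|W_3|$ and $a_{n+1}:=(a_n+C_1\beta_n)/(1+\nu\alpha_n)$. Since $M_n\ge1$ is nondecreasing, induction gives $W_n\le a_nM_n^2$. The numbers $\hat a_n:=a_n+C_1(2\alpha_{n-1}^2+\alpha_{n-2}^2)$ satisfy
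\[
(1+\nu\alpha_n)\hat a_{n+1}=\hat a_n+o(\alpha_n).
\]
By Lemma \ref{xu}, $\hat a_n\to0$. So $a_n\to0$, and \eqref{W2} shows that $\|x_n\|/M_n\to0$. Choose $n_0$ such that $\|x_n\|\le M_n/2$ for $n\ge n_0$. Then $M_n\le\max\{M_{n_0},1+M_n/2\}$, so $\{M_n\}$ is bounded. Hence $x_n\to0=z$. Note also that $W_n\to0$.

\medskip
(b) Let $B\ge1$ bound $|\alpha_{n+1}^{-1}-\alpha_n^{-1}|$. Fix $\eta\in(0,1/(4B))$ and put $J:=\lceil\eta/\alpha_n\rceil$. For large $n$ we have $J\le n/2$, and $\alpha_k\le2\alpha_n$ whenever $n-J-2\le k\le n$. Thus, uniformly for $n-J\le k\le n$, we have $\beta_k=o(\alpha_n)$ and $\|e_k\|\le C\alpha_n$, with $C$ independent of $\eta$. Summing \eqref{W1} gives
\[
\sum_{k=n-J}^{n-1}\big(\Phi(s_k)+\Delta_k\big)\to0.
\]
By \eqref{E5}, some $k$ in this range satisfies $V_k\le o(1)/J=o(\alpha_n)$. By \eqref{Vdec}, $V_{n-1}\le o(\alpha_n)+CJ\alpha_n^2$. Now \eqref{E4} gives $\limsup\Phi(s_n)/\alpha_n\le C\eta$, and we let $\eta\downarrow0$.
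\end{proof}

\begin{rem}
Condition \eqref{region} holds for every $\theta<1$ if $\lambda L_f\le4/3$. For $\theta=1/2$ it reads $\lambda L_f<3/2$. For $\alpha_n=c/(n+c)$ with $c>0$, part (b) gives the inner rate $o(1/n)$.
\end{rem}

\begin{rem}
The proof also shows that the inertial forward--backward method ($\alpha_n\equiv0$) converges weakly to a point of $X^*$ for all $\theta_n\in[0,\theta]$, if $\theta<1$ and \eqref{region} holds. Indeed, any point of $X^*$ may then serve as $z$, and \eqref{W1}--\eqref{W2} hold with $\beta_n=0$. So $W_n$ converges, $\{x_n\}$ is bounded and $\Phi(s_n)+\Delta_n\to0$. Hence $W_n-\Gamma_n\to0$, so $\|x_n-z\|$ converges, and Opial's lemma applies. This extends the parameter ranges of \cite{LP,JM} recalled in Subsection \ref{context}, for problem \eqref{inner} and a constant stepsize.
\end{rem}

The second theorem lets the inertial parameters approach $1$, still in an arbitrary way.

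\begin{thm}\label{T2}
Suppose that Assumptions \ref{A1} and \ref{A2} hold with $\epsilon_n\equiv0$ and $\lambda L_f<4/3$. There is a constant $K\ge1$, depending only on $\lambda L_f$, $\gamma\sigma$ and $\gamma L_h$, with the following property. If
\begin{equation}\label{slow}
0\le\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le\frac1K\qquad\text{and}\qquad\bar\theta_n\le1-K\alpha_n
\end{equation}
for all large $n$, then every sequence $\{x_n\}$ produced by Algorithm \ref{algo} converges strongly to $z$, and $\varphi(s_n)-\varphi^*=o(\alpha_n)$.
\end{thm}
\begin{proof}
We apply Lemma \ref{energy} with $\theta=1$ and consider only large $n$. In this proof $C$ depends only on $\ell$, $\gamma\sigma$ and $\gamma L_h$, and in particular not on $K\ge1$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and may depend on all the data, including $K$. By \eqref{slow},
\[
\alpha_{n-1}\le2\alpha_n\qquad\text{and}\qquad\alpha_{n-1}=\alpha_n+\delta_n\alpha_n^2\quad\text{with }0\le\delta_n\le2/K.
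\]

\noindent\emph{Step 1: error terms.} Put $\pi_n:=\alpha_n\nabla\psi(s_n)$ and $R_n:=\|r_{n-1}\|^2+\|r_{n-2}\|^2$, and let
\begin{align*}
U_n&:=\big(\|d_n\|^2+\|d_{n-1}\|^2+R_n+\|\pi_n\|^2\big)^{1/2},\\
Z_n&:=\Delta_n+\alpha_n\Phi(s_n),\qquad Y_n:=Z_n+\alpha_n^2(1+\|s_n\|^2)+\sqrt{\alpha_n}\,R_n.
\end{align*}
We write $\EE_n$ for any quantity whose absolute value is at most $CK^{-1/2}Z_n+o(Y_n)$.

We have $\|\xi_n+\pi_n\|\le C\alpha_n\|r_n\|$ and
\begin{align*}
\pi_n-\pi_{n-1}&=\alpha_{n-1}\big(\nabla\psi(s_n)-\nabla\psi(s_{n-1})\big)-\delta_n\alpha_n\pi_n,\\
e_n+\pi_n&=(1+\vartheta_n)(\xi_{n-1}+\pi_{n-1})-\vartheta_n(\xi_{n-2}+\pi_{n-2})\\
&\quad+(\pi_n-\pi_{n-1})-\vartheta_n(\pi_{n-1}-\pi_{n-2}).
\end{align*}
It follows that
\begin{equation}\label{pi}
\|e_n+\pi_n\|+\|\pi_n-\pi_{n-1}\|\le C\alpha_nU_n.
\end{equation}
Clearly $\|\pi_n\|^2=O(Y_n)$. Since $K\alpha_n\le1-\vartheta_n\le1$, inequality \eqref{E2} gives
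\[
\alpha_nU_n^2\le5\Delta_n/K+o(Y_n).
\]
By \eqref{pi} and \eqref{E3}, both $\|e_n\|^2$ and $\|r_n\|^2$ are $O(Y_n)$. By \eqref{E3} and \eqref{E6},
\[
\alpha_n(\|j_n\|^2+\|j_{n-1}\|^2)\le CZ_n+o(Y_n).
\]
Young's inequality, with weights $\sqrt K$ and $\sqrt{\alpha_n}$ respectively, now yields
\begin{equation}\label{neg}
\alpha_nU_n\big(U_n+\|j_n\|+\|j_{n-1}\|\big)=\EE_n,\qquad \alpha_n^2\|s_n\|U_n+\alpha_n\|\pi_n\|\|j_n\|=o(Y_n).
\end{equation}

\noindent\emph{Step 2: the energy with the outer function.} Let $E_n:=V_n+\alpha_n\psi(s_n)+\ip{\pi_n}{j_n}$. By the convexity of $\psi$,
\[
\alpha_n\psi(s_n)-\alpha_{n-1}\psi(s_{n-1})\le(1+\delta_n\alpha_n)\ip{\pi_n}{d_n}-\delta_n\alpha_n^2\psi(s_n).
\]
Combining this with \eqref{E1}, and then using \eqref{pi} and \eqref{neg}, we get
\begin{align}
E_n-E_{n-1}&\le-2\nu_1\Delta_n-\delta_n\alpha_n^2\psi(s_n)+\ip{e_n+\pi_n}{d_n+j_n-j_{n-1}}\notag\\
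&\quad+\delta_n\alpha_n\ip{\pi_n}{d_n}+\ip{\pi_n-\pi_{n-1}}{j_{n-1}}\notag\\
&=-2\nu_1\Delta_n-\delta_n\alpha_n^2\psi(s_n)+\EE_n.\label{Edec}
\end{align}

\noindent\emph{Step 3: a mixed term.} As is customary for damped second-order systems (compare \cite{LHX}), we add a product of position and velocity. For $I_n:=\alpha_n\ip{s_n}{d_n}$ we have
\[
I_n-I_{n-1}=\alpha_n\ip{s_n}{d_n-d_{n-1}}+\alpha_n\ip{d_n}{d_{n-1}}-\delta_n\alpha_n^2\ip{s_{n-1}}{d_{n-1}}.
\]
The last two terms are of type $\EE_n$ by \eqref{neg}. In the first we insert
\[
d_n-d_{n-1}=-r_n-\pi_n-(1-\vartheta_n)d_{n-1}+(e_n+\pi_n).
\]
By \eqref{basic}, strong convexity, \eqref{E2}, \eqref{pi} and \eqref{neg}, the four contributions satisfy
\begin{align*}
-\alpha_n\ip{s_n}{r_n}&\le-\alpha_n\Phi(s_n)+o(Y_n),\\
-\alpha_n\ip{s_n}{\pi_n}&\le-\alpha_n^2\psi(s_n)-\tfrac{\gamma\sigma}2\alpha_n^2\|s_n\|^2,\\
-\alpha_n(1-\vartheta_n)\ip{s_n}{d_{n-1}}&\le\tfrac{\gamma\sigma}2\alpha_n^2\|s_n\|^2+\Delta_n/(\gamma\sigma),\\
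\alpha_n\ip{s_n}{e_n+\pi_n}&=o(Y_n).
\end{align*}
Hence
\begin{equation}\label{Idec}
I_n-I_{n-1}\le-\alpha_n\Phi(s_n)-\alpha_n^2\psi(s_n)+\Delta_n/(\gamma\sigma)+\EE_n.
\end{equation}

\noindent\emph{Step 4: decay.} Put $\eta:=\nu_1\gamma\sigma$ and
\[
W_n:=E_n+\eta I_n+\sqrt{\alpha_n}\,\big(2\|r_n\|^2+\|r_{n-1}\|^2\big).
\]
Since $\alpha_n\le\alpha_{n-1}$, the last summand increases from $n-1$ to $n$ by at most $\sqrt{\alpha_n}(2\|r_n\|^2-R_n)=-\sqrt{\alpha_n}R_n+o(Y_n)$. By \eqref{E5} and Step 1,
\[
\alpha_nW_n\le\alpha_n\Phi(s_n)+\alpha_n^2\psi(s_n)+\EE_n.
\]
Together with \eqref{Edec} and \eqref{Idec}, this gives
\begin{align*}
\Big(1+\frac{\eta\alpha_n}2\Big)W_n-W_{n-1}&\le-\nu_1\Delta_n-\frac\eta4\alpha_n\Phi(s_n)-\sqrt{\alpha_n}\,R_n\\
&\quad-\frac\eta4\alpha_n\big(\Phi(s_n)+t_n\psi(s_n)\big)+C_2K^{-1/2}Z_n+o(Y_n),
\end{align*}
where $t_n:=(2+4\delta_n/\eta)\alpha_n$ and $C_2$ depends only on $\ell,\gamma\sigma,\gamma L_h$. We now fix $K\ge\max\{1,8/\eta\}$ with $C_2K^{-1/2}\le\min\{\nu_1/2,\eta/8\}$. Then $\delta_n\le\eta/4$ and $2\alpha_n\le t_n\le3\alpha_n$. By Lemma \ref{select}, the right side is at most $-\nu(Y_n-\alpha_n^2)+o(Y_n)$ for some $\nu>0$. Since $Y_n\ge\alpha_n^2$, this is at most $o(\alpha_n^2)$. Thus $a_n:=\max\{W_n,0\}/\alpha_n$ satisfies
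\[
(1+\eta\alpha_n/2)\,a_n\le(1+\eta\alpha_n/4)\,a_{n-1}+o(\alpha_n).
\]
Lemma \ref{xu} gives $a_n\to0$. Therefore $W_{n-1}\le o(\alpha_n)$.

\medskip
\noindent\emph{Step 5: conclusion.} Let
\[
X_n:=\Phi(s_n)+\|d_{n-1}\|^2+\|d_n\|^2+\|j_{n-1}\|^2+\alpha_n\|s_n\|^2+\sqrt{\alpha_n}\,R_n.
\]
On the segment $[s_{n-1},s_n]$ we have $\|\nabla\psi\|=O(1+\|s_n\|+\|d_n\|)$. With \eqref{pi}, this shows that each of
\[
\|e_n\|^2,\qquad\ip{\pi_{n-1}}{j_{n-1}},\qquad I_{n-1},\qquad\alpha_{n-1}\psi(s_{n-1})-\alpha_n\psi(s_n)
\]
is $O(\sqrt{\alpha_n})(X_n+\alpha_n)$. By \eqref{E4} and Lemma \ref{select} with $t=2\alpha_n/\nu_2$, there is $\nu'>0$ such that
\[
W_{n-1}\ge\nu'X_n-o(X_n+\alpha_n).
\]
Step 4 now gives $X_n=o(\alpha_n)$. Hence $\Phi(s_n)=o(\alpha_n)$, $s_n\to0$ and $r_n\to0$. It follows that $\xi_n\to0$ and $x_{n+1}=s_n+\xi_n\to0=z$.
\end{proof}

\begin{rem}
The value of $K$ is not needed to run the method. Condition \eqref{slow} holds for every $K$ and all large $n$ if $\alpha_n=(n+1)^{-p}$ and $\bar\theta_n=1-(n+1)^{-q}$ with $0<q<p<1$. It also holds for $\alpha_n=K/(n+K)$ and $\bar\theta_n=(n-1)/(n+\alpha-1)$ with $\alpha>K^2$. For the latter parameters and $\lambda L_f<4/3$, the safeguard can simply be deleted from \eqref{safeguard}.
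\end{rem}

\section{Sharpness results}\label{examples}
The first example shows that \eqref{region} is necessary, including the strictness of the inequality.

\begin{exm}\label{ex1}
Let $\theta\in[0,1)$ and $\lambda\ge\Lambda(\theta)$. On $\RR^2$ take $g=0$ and $f(u,v)=h(u,v)=\frac12(u^2+\sigma v^2)$ with $\sigma\in(0,1]$. Then $L_f=L_h=1$ and $z=0$. Let $\gamma=\lambda$ and $\theta_n\equiv\theta$. Then $s_n=z_n$, so for any weights $\alpha_n$ the first coordinate of $x_n$ obeys a linear recursion with characteristic polynomial
\[
P(\zeta)=\zeta^2-(1-\lambda)\big((1+\theta)\zeta-\theta\big).
\]
Since $P(-1)=(1+2\theta)(\Lambda(\theta)-\lambda)\le0$, there is a real root $\zeta\le-1$. The starting points $x_0=(1,0)$ and $x_1=(\zeta,0)$ give $x_n=(\zeta^n,0)$, which does not converge. If $\lambda<2$, the choice $\sigma=2/\lambda-1$ gives $\gamma=2/(L_h+\sigma)$, a value allowed in \cite{SVZ}.

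Every $\lambda>4/3$ satisfies $\lambda\ge\Lambda(\theta)$ for some $\theta<1$. So the constant $4/3$ in Theorem \ref{T2} cannot be increased either. \qed
\end{exm}

The second example shows that Theorem \ref{T1} fails for $\theta=1$ at every stepsize, even if $\theta_n\le(n-1)/(n+\alpha-1)$. It also shows that the first condition in \eqref{slow} cannot be omitted.

\begin{exm}\label{ex2}
On $\RR$ take $f=g=0$, $h(x)=x^2/2$ and $\gamma=1$. Then $x_{n+1}=(1-\alpha_n)y_n$. Fix $\alpha\ge3$ and $x_0=x_1=1$. We choose the parameters in consecutive blocks $k=1,2,\dots$. Block $k$ starts from an iterate of absolute value $X>0$ and has three stages.

In the first stage, $\theta_n=0$ and $\alpha_n=2^{-n-1}$. However long it lasts, $|x_n|$ stays above $X/2$. The second stage has $k+1$ steps with $\theta_n=0$ and $\alpha_n=1/(k+1)$. It ends at an iterate $x_N$ with
\[
X/8\le|x_N|\le X,\qquad |x_N-x_{N-1}|=|x_N|/k,
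\]
and we can make $N$ as large as we wish. In the third stage, $N\le n<2N$, let $\theta_n=(n-1)/(n+\alpha-1)$ and $\alpha_n=\varepsilon$. The product of these $\theta_n$ is at least $e^{-2\alpha}$. For $\varepsilon=0$ we would therefore get
\[
|x_{2N}|\ge Ne^{-2\alpha}\frac X{8k}-X,
\]
which exceeds $k$ for large $N$. By continuity, $|x_{2N}|>k$ also holds for some $\varepsilon\in(0,N^{-2})$, and we use this value.

The resulting parameters satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n=o(1-\theta_n)$. However, $\{x_n\}$ is unbounded. \qed
\end{exm}

The last example shows that the bound $1-K\alpha_n$ in \eqref{slow} cannot be replaced by $1$, however small the stepsize is.

\begin{exm}\label{ex3}
Fix $\lambda\in(0,2)$. Choose $q\in(0,1)$ so small that $a:=(1+\lambda)q$ and $b:=\lambda q/2$ satisfy $b>a^{3/2}$. Regard $\mathbb C^2$ as a real Hilbert space. For $t>0$ put
\[
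f_t(v,w):=\frac{|t\sqrt q\,v+w|^2}{2(1+qt^2)},\qquad Q:=\begin{pmatrix}q&i\sqrt q/2\\-i\sqrt q/2&1\end{pmatrix}.
\]
Let $g$ be the indicator function of $\{w=0\}$ and let $h(x):=\frac12\ip{Qx}x$. The gradient of $f_t$ is $1$-Lipschitz. The matrix $Q$ is Hermitian and positive definite with trace below $2$, so $\gamma:=1\le2/(L_h+\sigma)$. With $\theta_n\equiv1$, the scheme \eqref{scheme} reads $x_{n+1}=M_t(\alpha_n)(2x_n-x_{n-1})$, where
\[
M_t(s)=\begin{pmatrix}1-sq-\dfrac{(1-s)\lambda qt^2}{1+qt^2}&\ -\dfrac{(1-s)\lambda\sqrt q\,t}{1+qt^2}-\dfrac{is\sqrt q}2\\[2ex] is\sqrt q/2&0\end{pmatrix}.
\]
This matrix is invertible for every $s\in(0,1)$.

The matrix $M_t(t^2)$ has trace $1-at^2+O(t^4)$ and determinant $ibt^3+O(t^4)$. So it has an eigenvalue $1-\delta$ with $\delta=at^2+ibt^3+O(t^4)$. For the constant weight $t^2$, the recursion has the characteristic roots $1-\delta\pm i\sqrt{\delta(1-\delta)}$. One of them is
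\[
\zeta=1-i\sqrt a\,t+\Big(\frac b{2\sqrt a}-a\Big)t^2+O(t^3),\qquad\text{with}\quad|\zeta|^2=1+\Big(\frac b{\sqrt a}-a\Big)t^2+O(t^3).
\]
Thus $|\zeta|>1$ for all small $t$.

Take $t_k\downarrow0$ with $t_1<1$ such that $|\zeta|>1$ for each $t=t_k$. Let $\HH$ be the Hilbert sum of countably many copies of $\mathbb C^2$. Define $f$, $g$, $h$ on $\HH$ by summing the functions above over the copies, with $t=t_k$ in copy $k$. Assumption \ref{A1} holds with $L_f=1$.

Let $\alpha_n=t_k^2$ on a block of indices whose length is chosen below. Between blocks $k$ and $k+1$, let $1/\alpha_n$ increase in steps of at most $1/k$. Then Assumption \ref{A2}(a) holds, and so does the first condition in \eqref{slow}, for every $K$ and all large $n$. The maps $(x_0,x_1)\mapsto(x_n,x_{n+1})$ are bounded and linear, and their restrictions to each copy are invertible. Since $|\zeta|>1$ in copy $k$ during block $k$, we can make this block so long that the norm of the map exceeds $k$ at its end. By the uniform boundedness principle, some starting pair produces an unbounded sequence. \qed
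\end{exm}

\section{Concluding remarks}\label{final}
For inertial parameters in $[0,\theta]$ with $\theta<1$, iBiG-SAM needs no safeguard exactly when $\lambda L_f<2(1+\theta)/(1+2\theta)$. The worst case for stability is therefore a quadratic problem with constant inertia. For slowly decreasing weights and $\lambda L_f<4/3$, the inertial parameters may come within a constant multiple of $\alpha_n$ of $1$. We have not determined the best constant $K$ in Theorem \ref{T2}, nor whether that theorem holds at $\lambda L_f=4/3$. We also do not know whether the divergence in Example \ref{ex3} can occur in finite dimension.

\end{document}
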